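# Triangulations need almost the fewest binary variables for modeling bivariate Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare piecewise-linear (PWL) interpolation on triangulations with all other mixed-binary convex models of an $L$-Lipschitz function on the unit square. If some model with $k$ binary variables has error at most $\varepsilon$, then some interpolant with error $O(\varepsilon)$ has an ideal mixed-integer linear programming (MILP) formulation with $k+7\log_2\log_2(2+L/\varepsilon)+O(1)$ binary variables. The main step converts a cover by arbitrary overlapping convex sets, on which the function is nearly affine, into a triangulation of almost the same size. We also show that the order of the additive term is optimal, that some loss in accuracy is unavoidable, and that the statement fails for three variables.

## 1 Introduction

In this paper we ask how much is lost by the standard way of putting a nonlinear function $f\colon\Omega\to\mathbb R$ into a MILP. One triangulates $\Omega$, interpolates $f$ at the vertices, and selects a triangle with binary variables. Dobrovoczki and Kis (2025) develop heuristics for both stages, aiming at few triangles and few binary variables.

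Even if both stages were solved optimally, a different kind of model might be much smaller. The pieces of a general model may overlap and cross one another. They may also have exponentially many sides, even when the model is linear and small (Ben-Tal and Nemirovski, 2001). Overlaying $N$ crossing pieces can create order $N^2$ regions, which doubles the number of binary variables. We show that in two variables nearly all of this loss can be avoided.

Throughout, $\Omega=[0,1]^2$, $f$ is $L$-Lipschitz, $\varepsilon>0$, and $B=\log_2(2+L/\varepsilon)$. We compare triangulations with the following class of models.

**Definition 1.** An *$\varepsilon$-model of $f$ with $k$ binary variables* is a convex set $\mathcal C\subseteq\Omega\times\mathbb R\times\mathbb R^n\times\mathbb R^k$, with $n$ arbitrary, such that
$$S=\{(p,t):\ (p,t,w,z)\in\mathcal C\text{ for some }w\in\mathbb R^n,\ z\in\{0,1\}^k\}$$
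projects onto $\Omega$, and $|t-f(p)|\le\varepsilon$ for all $(p,t)\in S$.

This includes approximations and relaxations, linear or conic, of any size. Let $b(\varepsilon)$ be the least $k$ for which an $\varepsilon$-model exists. Let $m(\varepsilon)$ be the least number of triangles in a triangulation whose interpolant has error at most $\varepsilon$. A convex set is *$\varepsilon$-flat* if $f$ is within $\varepsilon$ of an affine function on it. Let $N(\varepsilon)$ be the least number of $\varepsilon$-flat convex sets covering $\Omega$.

We prove the following, where $C$ is an absolute constant.

i) Covers can be turned into triangulations: $m(C\varepsilon)\le C\,N(\varepsilon)B^7$. No assumption is made on the shapes of the convex sets or on how they cross (Sections 3 and 4).

ii) Consequently, some interpolant with error $C\varepsilon$ has an ideal MILP formulation with at most $b(\varepsilon)+7\log_2B+C$ binary variables. With $15$ in place of $7$, one can be computed from function values in time polynomial in $2+L/\varepsilon$, in the real-number model (Section 5).

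iii) The term $\log_2B$ is necessary, up to its coefficient, for every constant loss in accuracy. The loss in accuracy cannot be reduced below a factor $2$. In three variables, simplicial partitions may need asymptotically twice as many binary variables as the best model (Section 6).

These results concern the number of binary variables. We do not compare numbers of continuous variables, and we do not allow general integer variables.

We end with some notation. For a segment or parallelogram $R$, we write $\lambda R$ for its dilate by $\lambda$ about its center. The symbols $c$ and $O(\cdot)$ involve only absolute positive constants. We also use one large constant $\Lambda$, which is chosen last. Constants that depend on it carry the subscript $\Lambda$. Proofs omitted from the main text are in the Appendix.

## 2 Review of related literature

### 2.1 Piecewise-linear function fitting

Triangulations with a guaranteed error are constructed by Rebennack and Kallrath (2015) and Dobrovoczki and Kis (2025). Duguet et al. (2026) study the minimum number of linear pieces. For quadratic functions, optimal triangle densities are studied by Pottmann et al. (2000) and Burlacu et al. (2026).

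The closest work concerns surfaces given by finitely many sample points. Agarwal and Suri (1998) approximate the smallest triangulated surface within a logarithmic factor. Agarwal and Desikan (1997) give a faster method based on covering, whose output has size $O(m^2\log^2m)$ when the optimum is $m$. Both compare triangulations with other triangulations. We know of no earlier near-linear comparison with covers by overlapping convex sets.

### 2.2 MILP formulations

The disaggregated logarithmic formulation (DLog) of Vielma et al. (2010) represents an interpolant on $m$ triangles with $\lceil\log_2m\rceil$ binary and $O(m)$ continuous variables. It is *ideal*: the binary variables are integral at every vertex of its LP relaxation. Every binary formulation of the underlying disjunction of $m$ simplices needs $\lceil\log_2m\rceil$ binary variables (Huchette and Vielma, 2019). Viewing a mixed-binary model as a finite union of convex sets is standard; see Lubin et al. (2022).

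### 2.3 Geometric tools

We use three classical facts.

- A planar convex body contains an ellipse whose dilate by $2$ contains the body (John, 1948).
- A half-plane bounded by a line through the centroid contains at most $5/9$ of the area (Grünbaum, 1960).
- Every finite planar set has a *centerpoint*: each closed half-plane containing it contains at least a third of the set (Rado, 1946).

Whitney-type decompositions, and convex partitions obtained by drawing segments until they hit earlier ones, are also standard. Our counting argument is a quantitative form of the classical fact that three pairwise skew lines determine their family of transversals.

## 3 The procedure for turning a cover into a triangulation

**Theorem 1.** *There is an absolute constant $C$ such that $m(C\varepsilon)\le C\,N(\varepsilon)B^7$ for every $L$-Lipschitz $f\colon[0,1]^2\to\mathbb R$ and every $\varepsilon>0$.*

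Put $\delta=\varepsilon/L$. If $\delta>1$, two triangles suffice, so assume $\delta\le1$. Scale $f$ so that $\varepsilon=1$, and extend it to the plane with the same Lipschitz constant $1/\delta$. Take a cover by $N$ compact $1$-flat convex sets $K^0\subseteq\Omega$. Let $\mathcal K$ consist of the enlarged sets $K=K^0+[-\delta,\delta]^2$.

**Observation 1.** *Each $K\in\mathcal K$ has an affine function $g_K$ with gradient $O(1/\delta)$ such that $|f-g_K|=O(1)$ within distance $\delta$ of $K$.*

Indeed, by John's theorem $K^0$ lies between a possibly degenerate rectangle and its dilate by $3$. Interpolate $f$ at three corners of this rectangle, with slope zero in degenerate directions. The result has gradient $O(1/\delta)$ and error $O(1)$ on $K^0$, hence also within distance $O(\delta)$ of $K^0$.

The *tips* of $K$ are the midpoints of its leftmost and rightmost vertical edges. A *cell* is a convex polygon in $\Omega$ with at most $50$ sides, such that each side lies in a set of $\mathcal K$ and no tip lies in its interior.

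**Proposition 1.** *The square $\Omega$ can be partitioned into $O(N)$ cells. Every cell can be partitioned into $O(1)$ cells, each with at most $5/9$ of its area.*

**Proposition 2.** *Suppose that at every point of a convex polygon, $f$ is within $h>0$ of one of $r$ given affine functions. Then at most $r^2$ lines cut the polygon into $3rh$-flat pieces.*

A cell is *simple* if it has a partition into $C_\Lambda$-flat convex polygons with at most $C_\Lambda B^2$ vertices in total. Here $C_\Lambda$ is a sufficiently large constant.

A cell of area less than $\delta^2$ is simple. Each of its points is within $\delta$ of a side, so Observation 1 and Proposition 2 apply. The central result is that few cells fail to be simple.

**Theorem 2.** *Every family of cells with disjoint interiors has $O_\Lambda(NB^4)$ members that are not simple.*

**Algorithm 1** (Triangulation from a cover)

1. Partition $\Omega$ into $O(N)$ cells.
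2. While some cell is not simple, split every such cell by Proposition 1.
3. Partition each cell into flat convex polygons.
4. In each polygon, join an interior point to all vertices of the subdivision on its boundary.

*Proof of Theorem 1.* The areas decrease geometrically, so Step 2 has $O(B)$ rounds. By Theorem 2, each round creates $O_\Lambda(NB^4)$ cells. Step 3 therefore gives a planar subdivision with $O_\Lambda(NB^7)$ vertices and edges. Step 4 gives a triangulation of the same order of size. Every triangle is $C_\Lambda$-flat, so the interpolation error is at most $2C_\Lambda$. ∎

## 4 Bounding the number of non-simple cells

We prove Theorem 2 for a fixed family $\mathcal F$. First we replace the curved sets by straight *rods*. Then we show that, with few exceptions, the graph of $f$ twists along some rods in every non-simple cell. Finally we bound the total twist along one rod.

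### 4.1 Replacing convex sets by rods

Let $k^-$ and $k^+$ be the lower and upper boundary functions of $K\in\mathcal K$. Cover the $x$-range of $K^0$ by $O(B)$ intervals $I$ centered in that range, such that $|I|\ge c\delta$ and $10^5I$ lies in the $x$-range of $K$.

Let $4r\ge2\delta$ be the height of $K$ over the center of $I$. On $100I$, a nonnegative concave function defined on $10^5I$ stays within $0.1\%$ of its central value. Apply this to $k^+-k^-$, and to $\ell^+-k^-$, where $\ell^+$ is a tangent of $k^+$ at the center. With $\ell=\ell^+-2r$ we obtain, over $100I$,
$$\{|y-\ell(x)|\le r\}\subseteq K\subseteq\{|y-\ell(x)|\le3r\}.\tag{1}$$

A *comb* is a set of $52$ equally spaced parallel lines. Each pair $(K,I)$ receives two kinds of combs.

- The first kind is a single comb with outer lines $y=\ell(x)\pm r$.
- For the second kind, consider the cells $F\in\mathcal F$ whose $x$-range contains $I$. They are vertically ordered over $I$. Define the intervals
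$$X(F)=\{x\in I:k^+(x)\ge\text{bottom of }F\text{ at }x\},\qquad Y(F)=\{x\in I:k^-(x)\le\text{top of }F\text{ at }x\}.$$
Group the cells with $Y(F)=I$ and $|X(F)|\ge\delta|I|/2$ by $\lfloor\log_2|X(F)|\rfloor$. In each of these $O(B)$ groups, declare the highest cell $F^*$ and the lowest cell *exceptional*. Take the vertical comb that divides $X(F^*)$ evenly. Then repeat the construction upside down.

There are $O(NB^2)$ combs, and each has spacing at least $c\delta^2$.

For each line of a comb of $K$, divide its intersection with $K$ into $O(\Lambda B)$ segments $A$, called *bars*. Choose them so that each *extended bar* $\Lambda A$ stays within $\delta$ of $K$; lengths that decrease geometrically toward both ends achieve this. A cell with an endpoint of a bar in its interior is also *exceptional*. There are $O(\Lambda NB^3)$ bars and exceptional cells.

A *rod* of $K$ is a bar $A$ together with the next line of its comb. Its *first line* is the line of $A$. Let $v$ be the affine function that is $0$ on the first line and $1$ on the second. The *zone* of the rod is $K\cap\{|v|\le110\}$.

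The rod *crosses* $F$ if both lines meet the interior of $F$ and join the same two sides, their intersections with $F$ lie in $K$, and the first of these lies in $A$.

**Proposition 3.** *Let $F$ be non-exceptional, and let $R$ be a parallelogram with $4000R\subseteq F$. There are affine functions $g^+,g^-$ such that every $p\in R$ satisfies one of the following:*

i) *$f(p)$ is within $O(1)$ of $g^+(p)$ or $g^-(p)$;*

ii) *$p$ lies in the zone of a rod that crosses $F$ and whose two lines meet $2000R$.*

### 4.2 Twisted frames

A *frame* consists of two segments $E,E'$, each lying in a set of $\mathcal K$, and affine coordinates $(u,y)$ in which
$$E\subset\{y=0\},\qquad E'\subset\{y=1+\kappa u\},\qquad E\cup E'\subset\{1+\kappa u\ge0\}.$$
Any two sides of a cell form a frame.

Let $\varphi,\varphi'$ be the restrictions of the two corresponding functions $g_K$ to the lines of $E,E'$. After subtracting one affine function from $f$ and from all $g_K$, we have $\varphi=0$ and $\varphi'=Tu$. We call $T$ the *twist*. The frame is *twisted* if $T\ne0$ and $|T|\ge\Lambda|\kappa|$.

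A *chord* is a segment, contained in a set of $\mathcal K$, from $(a,0)\in E$ to $(b,1+\kappa b)\in E'$, where $1+\kappa a>0$ and $1+\kappa b>0$. To the line through these two points we assign
$$\alpha=\int_0^a\frac{|T|\,du}{1+\kappa u},\qquad\beta=\int_0^b\frac{|T|\,du}{1+\kappa u}.$$
For two lines, let $\Delta\alpha,\Delta\beta$ be the absolute differences of these values. Two chords are *skew* if $\Delta\alpha,\Delta\beta\ge\Lambda$.

These differences, and being twisted, do not depend on the coordinates. If $\kappa\neq0$, then $|T/\kappa|$ equals $|\varphi-\varphi'|$ at the intersection of the lines of $E$ and $E'$, and on each line $1+\kappa u$ is proportional to the distance from that point. If $\kappa=0$, then $T$ is the difference of the slopes of $\varphi'$ and $\varphi$.

**Proposition 4.** *In a twisted frame the following hold.*

i) *Let two chords lie in $K$ and $K'$. If their lines have a common point within $\delta$ of both sets, then $\min(\Delta\alpha,\Delta\beta)=O(1)$.*

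ii) *Suppose both lines of a rod of $K$ contain chords lying in $K$. Then every parallel line with $|v|\le110$ has $\alpha$ and $\beta$ within $O(1)$ of those of the first line.*

### 4.3 Certificates for non-simple cells

**Proposition 5.** *Let $F$ be neither exceptional nor simple. Then two sides of $F$ form a twisted frame with three pairwise skew chords, each contained in a bar. Moreover, each of the two sides extends beyond its three chord endpoints, in both directions, by at least $\Lambda$ times their span.*

**Definition 2.** A *certificate* for $F$ consists of a frame with $E,E'\subseteq F$, a number $u_0\in[0,1]$, and a family of rods crossing $F$, such that:

a) $|\kappa|\le C_0/\Lambda$ and $|T|\ge\Lambda/3$, and both segments cover the range $|u-u_0|\le0.4$;

b) both lines of each rod meet $E$ and $E'$ in $|u-u_0|\le0.02$, and have $|du/dy|\le C_0/\Lambda$;

c) on some segment in $\{|y|\le2\}$ with $|dy/du|\le C_0/\Lambda$, the zones cover a set of $u$-measure at least $c_0$.

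**Proposition 6.** *There are absolute constants $c_0,C_0$ such that, for large $\Lambda$, every cell that is neither exceptional nor simple has a certificate.*

### 4.4 Counting certificates

**Proposition 7.** *For large $\Lambda$, at most $O(\Lambda NB^4)$ cells of $\mathcal F$ have a certificate.*

*Proof.* We give each such cell total weight at least $1$, distributed over rods. We then show that each rod receives weight $O(B)$.

*Weights.* Fix a certificate of $F$. Among the bars of its rods, let the *partner* $A^*$ have the longest $y$-range. Discard the rods whose first line meets $E$ within $u$-distance $c_0/10$ of $A^*$.

By Proposition 4 ii), zones have $u$-width $O(1/\Lambda)$. So the discarded zones account for at most $c_0/5+O(1/\Lambda)$ of the measure in c). If $d_J$ is the $u$-distance between the two lines of a rod $J$, the remaining rods therefore satisfy $\sum d_J\ge c_0/500$.

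Let $J$ be a remaining rod, with set $K$ and function $v$. Let $\sigma(E)$ and $\sigma(E')$ be the derivatives of $\varphi-g_K$ along $E$ and of $\varphi'-g_K$ along $E'$, with respect to $v$. Both are $O(1)$, because these differences are $O(1)$ at $v=0$ and $v=1$.

Let $s=du/dy$ be the slant of $J$. Let $G$ be the derivative of $g_K$ along $J$ with respect to $y$, so $G=O(|T|)$. Direct calculation gives
$$\omega(J,F):=|\sigma(E')-\sigma(E)|=d_J\left|\frac{T-\kappa G}{1-s\kappa}\right|=(1+O(1/\Lambda))\,|T|\,d_J.$$
Hence $\sum_J\omega(J,F)\ge1$ for large $\Lambda$.

Let $w$ be the value of $v$ at $A^*\cap E$. Since $|w|d_J\ge c_0/10$,
$$\omega(J,F)\,|w|\ge c_0\Lambda/40.\tag{2}$$
As $\omega=O(1)$, we have $|w|\ge1$. The spacing of the combs gives $|w|=O(\delta^{-2})$. By a) and b), both $E$ and $E'$ cover the range $|v|\le4|w|$.

*The weight of one rod.* Fix $J$, with bar $A$. Group its cells by the sign of $w$ and by $\lfloor\log_2|w|\rfloor$. There are $O(B)$ groups, and we claim that each has total weight $O(1)$. Replacing $v$ by $-v$ if necessary, consider a group with $W\le w<2W$.

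Choose one cell of the group. Let $E_1$ be its first segment, $y$ its second coordinate, and $A^*\subseteq K^*$ its partner. We work in the coordinates $(v,y)$.

Let $\lambda$ be the length of the $y$-range of $A$. Both $A$ and $A^*$ meet $y=0$. By the choice of the partner, both extended bars cover $|y|\le\Lambda\lambda/3$. They are disjoint by Proposition 4 i), since their $\Delta\alpha$ and $\Delta\beta$ are at least $c\Lambda$. Thus the affine function $v$ has no zero on this part of $\Lambda A^*$. It follows that
$$W/2\le v\le3W\quad\text{on the segment }S=\Lambda A^*\cap\{|y|\le3\lambda\}.$$

Let $D$ be either frame segment of any cell in the group. It meets $A$, at a point with $v=0$ and $|y|\le\lambda$. Both $D$ and $E_1$ cover $|v|\le4W$. They do not cross, since they belong to the same frame or to convex cells with disjoint interiors. So $y$ does not change sign on $D\cap\{|v|\le4W\}$, which gives $|y|\le2\lambda$ there.

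Consequently $D$ meets $S$, at a point $q_D$. With $h=g_{K^*}-g_K$ we have $h(q_D)=\sigma(D)v(q_D)+O(1)$, and so
$$\sigma(D)=\frac{h(q_D)}{v(q_D)}+O(1/W).\tag{3}$$

The ratio $h/v$ of two affine functions is monotone on $S$. For each cell, the open segment between $q_E$ and $q_{E'}$ lies in its interior, so these segments are pairwise disjoint. By (2) and (3), $h/v$ changes by at least $\omega(J,F)/2$ across the segment of $F$. By (3), its values at all the points $q_D$ are $O(1)$. This proves the claim.

There are $O(\Lambda NB^3)$ rods, and the proposition follows. ∎

Theorem 2 follows from Propositions 6 and 7 and the bound on the number of exceptional cells.

## 5 MILP formulations with almost the fewest binary variables

**Proposition 8.** $\log_2N(2\varepsilon)\le b(\varepsilon)\le\lceil\log_2N(\varepsilon)\rceil$.

*Proof.* Fix $z\in\{0,1\}^k$ in an $\varepsilon$-model. The feasible pairs $(p,t)$ form a convex set; let $K_z\subseteq\Omega$ be its projection. Its lower envelope $t^-$ is convex, its upper envelope $t^+$ is concave, and $t^+-\varepsilon\le f\le t^-+\varepsilon$.

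By separation, some affine $g$ satisfies the same two bounds on the relative interior of $K_z$. Since $t^-\le t^+$, we get $|f-g|\le2\varepsilon$ there, and by continuity on the closure. The sets $K_z$ cover $\Omega$, which proves the first inequality.

For the second, attach distinct binary vectors to the graphs of the affine approximations on a cover, and take the convex hull. ∎

Theorem 1, Proposition 8 and the DLog formulation now give the main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If an $L$-Lipschitz function on $[0,1]^2$ has an $\varepsilon$-model with $k$ binary variables, then it has a PWL interpolant with error at most $C\varepsilon$ on at most $C\,2^kB^7$ triangles. This interpolant has an ideal MILP formulation with at most $k+7\log_2B+C$ binary variables.*

Allowing a deviation of $\pm C\varepsilon$ turns the formulation into a relaxation of the graph of $f$. Since also $b(\varepsilon)\le\lceil\log_2m(\varepsilon)\rceil$, we obtain the following.

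**Corollary 1.** *For every Lipschitz $f$ on $[0,1]^2$, the ratios $b(\varepsilon)/\log_2(1/\varepsilon)$ and $\log_2m(\varepsilon)/\log_2(1/\varepsilon)$ have the same upper limit and the same lower limit as $\varepsilon\to0$.*

The best model need not be known.

**Theorem 4.** *Given $L$, $\varepsilon$ and an evaluation oracle for an $L$-Lipschitz $f$ on $[0,1]^2$, one can compute an interpolant with error $O(\varepsilon)$ on $O(2^{b(\varepsilon)}B^{15})$ triangles. The number of evaluations and real arithmetic operations, including square roots, is polynomial in $2+L/\varepsilon$.*

*Proof.* Assume $\delta\le1$, and take a square grid of mesh $\eta\in[\delta/2,\delta]$. A *candidate* is the convex hull of three grid points of $\Omega$, enlarged by $[-2\eta,2\eta]^2$. Accept it if some affine function fits $f$ within $C'\varepsilon$ at the corners of all grid squares meeting it. This is a linear program in three variables, and accepted candidates are $O(\varepsilon)$-flat.

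Round the vertices of the $M=O(2^{b(\varepsilon)}B^7)$ triangles of Theorem 3 to the grid. By the argument of Observation 1, the resulting candidates are accepted if $C'$ is a large constant. Every grid square of $\Omega$ lies in one of them. The greedy set cover algorithm therefore finds a cover by $O(MB)$ accepted candidates.

Apply Algorithm 1 to this cover. The constructions in Section 4.1 and in the proofs of Propositions 1–3 and 5 take polynomial time for polygons. John's ellipse can be replaced by the constant-factor approximation obtained from a largest inscribed triangle.

In each round, stop splitting a cell if its area is below $\delta^2$, or if it is non-exceptional and the partition in the proof of Proposition 5 succeeds. Every other cell is exceptional or has a certificate. So the count in Theorem 1 applies and gives $O(MB^8)$ triangles. ∎

## 6 Limits of the comparison

**Theorem 5.** *Fix $C\ge1$. For infinitely many $q$ there are instances of each of the following kinds, with $L/\varepsilon$ bounded by a polynomial in $q$.*

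i) *A bivariate function with $N(\varepsilon)=O(q^2)$ and $m(C\varepsilon)\ge cq^2\log q/C$.*

ii) *A bivariate function with $N(\varepsilon)=O(q^2)$ and $m(\theta\varepsilon)\ge q^3/2$ for every $\theta<2$.*

iii) *A convex function on a three-dimensional cube with $N(\varepsilon)=O(q)$, for which every simplicial partition with interpolation error at most $C\varepsilon$ has at least $q^2/8$ simplices.*

By i) and Proposition 8, $\log_2m(C\varepsilon)$ can exceed $b(\varepsilon)$ by $\log_2B-O(\log 2C)$. So the best possible exponent in Theorem 1 lies between $1$ and $7$.

## 7 Conclusions

For bivariate Lipschitz functions, overlapping pieces, conic constraints and auxiliary continuous variables save only $O(\log\log(L/\varepsilon))$ binary variables over triangulations as $L/\varepsilon$ grows, provided a constant factor in accuracy is conceded. In this sense, searching for a small triangulation amounts to searching for a nearly optimal mixed-binary model. In three variables this is no longer true.

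Our constants are large, and Algorithm 1 is not meant for practical use. The exact power of $B$, the best accuracy factor, and the exact loss in higher dimensions remain open.

# Appendix

## A Supplementary materials for Section 3

### A.1 Proof of Proposition 1

*Splitting at points.* Let $F\subseteq\Omega$ be a convex polygon. Let $P\subset F$ be a finite set containing all tips in the interior of $F$. For each $p\in P$ we draw at most eight segments. A segment runs toward its target and stops as soon as it meets $\partial F$ or an earlier segment. It is omitted if it starts along an earlier segment or does not start into the interior of $F$.

Choose a set of $\mathcal K$ with $p$ in its interior, and draw from $p$ toward both of its tips.

Next, among the sets with $p$ in their interior, take one whose vertical section through $p$ has the highest top point $t$. If $t$ is not interior to $F$, draw toward $t$. Otherwise $t$ is interior to some $K'$, and $p$ is not, by the choice of $t$. So the section of $K'$ has its lowest point in $[p,t)$.

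In that case, choose $p'\in(p,t)$ just above this lowest point, strictly below the segment joining the tips of $K'$. Draw toward $p'$. If $p'$ is reached unobstructed, draw from it toward both tips of $K'$. Then repeat the vertical construction downward.

Every drawn segment lies in a set of $\mathcal K$. All angles at the points of $P$, and at the points $p'$ that were used, are less than $\pi$. By induction, every other endpoint lies on $\partial F$ or in the relative interior of an earlier segment. Hence:

- the parts are convex;
- no part has a point of $P$ in its interior or in the relative interior of a side;
- each side of a part lies in one drawn segment or in one side of $F$;
- each segment adds at most four to the total number of sides.

*Reducing the number of sides.* Suppose $F$ has $s>50$ sides and no tip in its interior. Split it at a centerpoint of its vertices, which is an interior point. Each part lies on one side of a line through the centerpoint, so it has at most $2s/3+9<s$ sides. The parts have at most $s+32$ sides together.

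Thus the sum of $s'-40$, over all current parts with $s'>50$ sides, decreases at each split. After at most $s$ splits, all parts have at most $50$ sides.

*The two statements.* Divide $\partial\Omega$ into $O(N)$ segments, each lying in a set of $\mathcal K$. Split $\Omega$ at their endpoints and at all tips in $\Omega$, and then reduce the number of sides. This gives $O(N)$ cells. To partition a cell, split it at its centroid and reduce the number of sides. Grünbaum's inequality gives the area bound. ∎

### A.2 Proof of Proposition 2

Draw the lines $g_i-g_j=3h$ for all ordered pairs with nonconstant difference. On the interior of a piece, the graph joining $i$ and $j$ when $|g_i-g_j|\le3h$ is constant.

The relatively closed sets $\{|f-g_i|\le h\}$ cover this interior, and sets from different components of the graph are disjoint. By connectedness, one component covers it. Any $g_i$ in that component is within $h+3(r-1)h$ of $f$. ∎

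## B Supplementary materials for Section 4

### B.1 Proof of Proposition 3

There is a concentric parallelogram $R'$ with two vertical sides and $R\subseteq R'\subseteq3R$. After a translation and a vertical shear, $R'=[-a,a]\times[-h,h]$.

For $p=(x_p,y_p)\in R$, choose $K$ and $I$ with $p\in K^0$ and $x_p\in I$. Let $r,\ell$ be as in (1), and let $\theta$ be the slope of $\ell$ in the new coordinates.

Suppose we find a comb of $K$ whose lines all meet $K\cap401R'$ and are within $110$ spacings of $p$. One of its $51$ open strips contains no vertex of $F$, so the two lines bounding that strip join the same two sides. No bar ends inside $F$, so each of these lines meets $F$ within a single bar. This gives alternative ii).

*Case 1: $r\le100h$.* Use the first comb. It meets the segment $\{x=x_p,\ |y-\ell(x_p)|\le r\}$, which lies in $K\cap401R'$.

*Case 2: $|\theta|\min(a,|I|)\ge r/10$.* Use the first comb again. It meets the segment $\{y=y_p,\ |y_p-\ell(x)|\le r\}$. This segment is within horizontal distance $40\min(a,|I|)$ of $p$, so it lies in $K\cap41R'$.

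*Case 3: neither case holds, and $|I|<a$.* The segment $I\times\{y_p\}$ lies in $2R'$. By symmetry assume $\ell(x_p)\le y_p$. Then $k^-\le y_p$ on $I$, so $Y(F)=I$.

In the original coordinates this segment has length at most $\sqrt2$, and its part within $\delta$ of $p$ lies in $K$. Hence $x_p\in X(F)$ and $|X(F)|\ge\delta|I|/2$. So $F$ belongs to one of the groups, and is neither its highest nor its lowest cell.

Over $X(F^*)$, the set $K$ reaches up to the highest cell and down to the lowest. It therefore contains the vertical sections of $F$ there. Also $X(F^*)\subseteq X(F)$ and $|X(F)|\le2|X(F^*)|$. The vertical comb of the group is as required.

*Case 4: $r>100h$, $|\theta|a<r/10$ and $a\le|I|$.* Put $e=\ell(0)$. By (1), $|e|\le3.2r$, and $K$ contains $[-a,a]\times[e-0.9r,\,e+0.9r]$.

Among the pairs $(K,I)$ occurring in this case with $e\le0$, choose one maximizing $e-0.9r$. Denote its data by $K_0,e_0,r_0$, and set $g^+=g_{K_0}$.

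For any $p$ in this case with $e\le0$, the set $K$ contains the vertical segment from $p$ down to height $e-0.9r$. So both $K$ and $K_0$ contain
$$\{x_p\}\times[e_0-0.9r_0,\ e_0-0.4r_0].$$
On this segment $g_K-g^+=O(1)$, and $p$ is within $4r_0$ of it. Extrapolation gives $f(p)-g^+(p)=O(1)$. The pairs with $e>0$ give $g^-$ symmetrically. ∎

### B.2 Proof of Proposition 4

i) Parametrize the two lines by $t$ and $t'$, with value $0$ on $E$ and $1$ on $E'$. At the common point, $t(1+\kappa b)=t'(1+\kappa b')$.

On the first line $g_K=tTb+O(1+|t|)$, and similarly on the second. Both functions approximate $f$ at the common point. Therefore
$$|t|\,\frac{|T|\,|b-b'|}{1+\kappa b'}=|tTb-t'Tb'|=O(1+|t|+|t'|).$$

We may assume $|t|\ge|t'|$. If $|t|\ge1/2$, then $|T||b-b'|/(1+\kappa b')=O(1)$. Since $|\kappa|\le|T|/\Lambda$, the function $1+\kappa u$ is constant up to a factor $1+O(1/\Lambda)$ between $b$ and $b'$. Thus $\Delta\beta=O(1)$.

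If $|t|<1/2$, exchange the roles of $E$ and $E'$. This replaces $t,t'$ by $1-t,1-t'$ and gives $\Delta\alpha=O(1)$.

ii) Parallel lines have $\Delta\alpha=\Delta\beta$, because a line of slant $s$ satisfies $1+\kappa a=(1-s\kappa)(1+\kappa b)$; the case $\kappa=0$ is immediate.

The diagonals of the quadrilateral spanned by the two chords are crossing chords in $K$. By i), the two lines have $\Delta\alpha=\Delta\beta=O(1)$. Hence $1+\kappa a$ and $1+\kappa b$ change by a factor $1+O(1/\Lambda)$ from $v=0$ to $v=1$. Both $a$ and $b$ are affine in $v$, and the claim follows. ∎

### B.3 Proof of Proposition 5

Call a rod *relevant* if it crosses $F$ and its first line contains a point of $F$ at distance at least $\delta/2$ from $\partial F$. For each twisted pair of sides, choose a maximal family of pairwise skew first chords of relevant rods.

**Step 1.** *If every family has at most $C_1\Lambda B$ members, where $C_1$ is an absolute constant, then $F$ is simple.*

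Draw the lines parallel to each side at distances $\delta(1+\eta)^j$, $j\ge0$, where $\eta$ is a small absolute constant. There are $O(B)$ of them.

Some of the resulting regions lie within $\delta$ of $\partial F$. There $f$ is within $O(1)$ of one of $50$ functions $g_K$. In every other region, the distance to each side line is at least $\delta$ and is constant up to a factor $1+\eta$. By John's theorem, such a region lies in a parallelogram $R$ for which $4000R$ lies in $F$, at distance at least $\delta/2$ from $\partial F$. Proposition 3 applies, and its rods are relevant.

Now also draw all chosen chords. The arrangement has complexity $O(\Lambda^2B^2)$. By Proposition 2, it suffices to find, in each region, $O(1)$ affine functions such that at every point one of them is within $O(\Lambda)$ of $f$.

Only the points $p$ in the zone of a relevant rod $J$ remain. The line through $p$ parallel to $J$ meets the two side lines in points $q,q'$, with $p$ between them. Extrapolation from the two lines of $J$ gives
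$$g_K(q)=\varphi(q)+O(1),\qquad g_K(q')=\varphi'(q')+O(1).\tag{4}$$
So it is enough to approximate $\varphi(q)$ and $\varphi'(q')$. If the frame is not twisted, the function $0$ or $(T/\kappa)y$ does this.

Suppose the frame is twisted. By maximality, the first chord of $J$ has $|\alpha-\alpha_j|<\Lambda$ or $|\beta-\beta_j|<\Lambda$ for some chosen chord $j$. In the second case take the function $Tb_jy/(1+\kappa b_j)$. It is exact at $q$. At $q'=(b,1+\kappa b)$ its error is
$$|T||b-b_j|/(1+\kappa b_j)=O(\Lambda),$$
by Proposition 4 ii) and $|\kappa|\le|T|/\Lambda$. The first case is symmetric.

It remains to limit the choice of $j$. By Proposition 4 i), the chosen chords are disjoint, so we can number them with $\alpha_j$ and $\beta_j$ both increasing. Suppose the region lies beyond chord $i$. Then $q$ and $q'$ cannot both precede that chord, so $\alpha\ge\alpha_i-O(1)$ or $\beta\ge\beta_i-O(1)$.

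Assume the former. Then $\alpha\ge\alpha_{i-1}+\Lambda/2$. Also $\beta\ge\beta_{i-1}-\Lambda/2$, since otherwise the chord of $J$ would cross chord $i-1$, contrary to Proposition 4 i). So it is skew to every chord $j\le i-3$. The symmetric argument applies on the other side. Hence at most six indices $j$ occur in one region.

**Step 2.** *Selecting three chords.* Since $F$ is not simple, some family has more than $C_1\Lambda B$ members.

Their endpoints on each side are at least $c\delta^2$ apart. To see this, choose coordinates in which a given chord is $u=0$ and $u$ is arclength on $E$. Its endpoint on $E$ is at distance at least $\delta/2$ from the line of $E'$, so $|\kappa|\le2/\delta$. Before any affine function is subtracted,
$$T=[\varphi'(1,1+\kappa)-\varphi'(0,1)]-[\varphi(1,0)-\varphi(0,0)]-\kappa[\varphi'(0,1)-\varphi(0,0)].$$
This is $O(\delta^{-2})$ by Observation 1. So a skew chord cannot start within $c\delta^2$ on $E$. The same holds on $E'$.

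Divide the family into consecutive triples. On one side, the triples span disjoint intervals of length at least $c\delta^2$. Only $O(\Lambda B)$ such intervals can be longer than $1/\Lambda$ times their distance from the nearer end of the side. For large $C_1$, some triple avoids this on both sides. ∎

### B.4 Proof of Proposition 6

**Normalization.** Let $\ell_1,\ell_2,\ell_3$ be the chords from Proposition 5. Choose coordinates with $\ell_1\subset\{u=0\}$, such that the chords meet $E$ at $u_1=0<u_2<u_3=1$. Reversing their order if necessary, assume $u_2\le1/2$. Replacing $f$ by $-f$ if necessary, assume $T>0$.

Let $b_i$ be the $u$-coordinate of the other end of $\ell_i$. The sides extend far beyond the triple, so $|\kappa|\le1/\Lambda$ and $|\kappa b_i|\le1/\Lambda$. Skewness gives $T|u_i-u_j|\ge\Lambda/2$ for $i\ne j$.

We use the following observation.

**(P)** Suppose two chords lie in bars, reach height $1/2$, and have $\min(\Delta\alpha,\Delta\beta)$ above the constant of Proposition 4 i). Then their horizontal distance is constant up to a factor $1+O(1/\Lambda)$ for $0\le y\le2$.

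Indeed, the extended bars are disjoint and cover $|y|\le\Lambda/5$, and their horizontal distance is affine in $y$.

Let $\ell_i(y)$ be the point of $\ell_i$ at height $y$. There $f=Tb_iy/(1+\kappa b_i)+O(1)$. With (P) this gives
$$f(\ell_j(y))-f(\ell_i(y))=T(u_j-u_i)\bigl(y+O(1/\Lambda)\bigr).\tag{5}$$

Put $\rho=10^{-6}$ and $R=[-1,2]\times[\frac12-\rho,\frac12+\rho]$. For large $\Lambda$ we have $4000R\subseteq F$, so Proposition 3 gives functions $g^\pm$ and rods.

Let $d_i=\min_{j\ne i}|u_i-u_j|$. Let $Z_i$ consist of the points of $R$ within horizontal distance $\gamma d_i$ of $\ell_i$. Here $\gamma$ is a small absolute constant, chosen before $\Lambda$. We first show that every zone point $p\in Z_i$ at height $y$ satisfies
$$|f(p)-f(\ell_i(y))|\le C_2T\gamma d_i,\tag{6}$$
with $C_2$ independent of $\gamma$ and $\Lambda$.

**Longitudinal rods.** These are the rods with $|du/dy|\le10^6$. Both lines join $E$ to $E'$ within $|u|=O(1)$. By Proposition 4 ii), the zone has width $O(1/T)=O(d_i/\Lambda)$. So if the zone meets $Z_i$, the first line passes within $2\gamma d_i$ of $\ell_i$ near height $1/2$.

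Its slant differs from that of $\ell_i$ by less than $10\gamma d_i$. Otherwise the two chords would cross while their ends were at least $\gamma d_i$ apart on both sides, contradicting Proposition 4 i). Thus its ends are within $8\gamma d_i$ of those of $\ell_i$, and (4) gives (6).

Now apply (P) to this chord and the chord $\ell_j$ nearest to $\ell_i$, and also to $\ell_i$ and $\ell_j$. It follows that the slant of the rod differs from that of $\ell_i$ by only $O(d_i/\Lambda)$.

**Transversal rods.** These are all the other rods. Both lines meet $2000R$, so they cross all three chords at heights within $0.01$ of $1/2$.

Let $y_1,y_2,y_3$ be these heights for one line. Along it, $f$ is within $O(1)$ of an affine function. The value of $f$ is $O(1)$ on $\ell_1$, and $Tu_j(y_j+O(1/\Lambda))$ on $\ell_j$ for $j=2,3$. Comparing slopes gives $y_2-y_3=O(1/\Lambda)$. Since $u_3-u_2\ge1/2$, the rod has $|dy/du|=O(1/\Lambda)$.

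Along the rod, $g_K$ has slope $O(T)$. By extrapolation, it agrees up to $O(1)$ with the affine approximation of $f$ on the line of $\ell_i$ wherever $|v|\le110$. That approximation also has slope $O(T)$. Moving from $p$ to $\ell_i$ parallel to the rod, and then along $\ell_i$, gives (6).

**Excluding $g^\pm$.** Say that $g$ *blocks* $(i,y)$ if
$$|g(p)-f(\ell_i(y))|\le3C_2T\gamma d_i$$
for some $p\in Z_i$ at height $y$. If $g$ blocks both $(i,y)$ and $(j,y)$, then (5) gives $y=\partial_ug/T+O(\gamma)$.

Choose $\gamma$ small compared with $\rho$. Then, for at least three quarters of the heights in $R$, each of $g^+,g^-$ blocks at most one index. There are three indices, so some $i$ is unblocked for at least a quarter of the heights.

On an unblocked horizontal section of $Z_i$, the continuous function $|f(p)-f(\ell_i(y))|$ vanishes at the center. It is at most $C_2T\gamma d_i$ at zone points, by (6). It is at least $2C_2T\gamma d_i$ at all other points, by Proposition 3. Hence the whole section consists of zone points. So the zones of one of the two kinds of rods cover at least an eighth of the area of $Z_i$.

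**The certificate.** If the longitudinal zones do, they cover $u$-measure at least $\gamma d_i/4$ on some horizontal section. Keep $E,E'$ and the longitudinal rods whose zones meet $Z_i$. Choose new coordinates in which $\ell_i$ is $u=0$ and the unit on $E$ is $d_i$. The twist becomes $(1+O(1/\Lambda))Td_i\ge\Lambda/3$, and the slants become $O(1/\Lambda)$. This is a certificate with $u_0=0$.

If the transversal zones do, they cover $y$-measure at least $\rho/4$ on some section parallel to $\ell_i$. Take $\ell_1,\ell_3$ as the frame segments and exchange $u$ and $y$. By (P), the new $\kappa$ is $O(1/\Lambda)$. By (5), the new twist is $(1+O(1/\Lambda))T$. This is a certificate with $u_0=1/2$. ∎

## C Supplementary materials for Section 6

Throughout, $q$ is sufficiently large. An interpolation error of at most $\eta$ makes every simplex $\eta$-flat.

### C.1 Proof of Theorem 5 i)

**Construction.** Let $q$ be a power of $8$, $h=q^{-20}$ and $\varepsilon=h/q$. We work on $[-1,3]^2$, which can be rescaled to $\Omega$.

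For $a<b$, write $(x,y)=(a+b,ab)$. This is the intersection of the lines $\ell_a$ and $\ell_b$, where $\ell_a=\{y=ax-a^2\}$. Every rectangle in the $(a,b)$-plane that lies in $\{a<b\}$ maps to a convex quadrilateral.

Draw the lines $\ell_{i/q}$ and $\ell_{i/q+h}$ for $0\le i\le q$, and call $i$ their *index*. Set $f=\min(a,x-a)$ on each drawn line $\ell_a$. These values agree at the crossings. Set $f=a$ on the *corridors*
$$H_i:\ a\in[\tfrac iq,\tfrac iq+h],\ b\in[\tfrac{i+1}q,1]\quad(0\le i\le q-2),$$
$$V_i:\ a\in[0,\tfrac{i-1}q],\ b\in[\tfrac iq,\tfrac iq+h]\quad(2\le i<q).$$

Extend $f$ along the boundary of the square, linearly between consecutive vertices of the arrangement and with bounded values. On each remaining face, let $f$ be the cone over its boundary values, with height $q^{20}$ at the centroid. The Lipschitz constant is polynomial in $q$.

Each corridor splits lengthwise into $q$ convex sets, on each of which $f$ is within $\varepsilon$ of a constant or of $x$ minus a constant. The cones have $O(q^2)$ triangles in total. Thus $N(\varepsilon)=O(q^2)$.

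**Clear points.** A point of a corridor with index $i$ is *clear* if it is at distance at least $q^{-5}$ from all lines with other indices.

A $C\varepsilon$-flat triangle cannot contain clear points with different indices. Indeed, move a distance $q^{-5}/2$ from one toward the other. The point reached is at distance at least $q^{-11}$ from all lines, so $f>q$ there. But $f\in[0,1]$ at both clear points.

**Windows.** For $s=8^{-j}\in[100/q,1/8]$ and integers $0\le t\le1/s-3$, consider the *window*
$$a\in[ts,(t+1)s],\qquad b\in[(t+2)s,(t+3)s].$$
It is crossed by $sq$ corridors of each kind. Each meets it in a convex *portion* of area of order $hs^2$. Almost all of this area is clear, because the vertical distance to a line $\ell_e$ is $|a-e||b-e|$. The windows along a corridor are disjoint and ordered by $s$.

We claim that a $C\varepsilon$-flat convex subset $P$ of a portion has area $O(C\varepsilon s^2)$. Its $x$-range has length $O(s)$, so this is clear if all its vertical sections have length at most $20C\varepsilon s$.

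Otherwise, since $\partial a/\partial y=1/(b-a)\ge1/(3s)$, its affine approximation $g$ has $|g_y|\ge1/(6s)$. The quadratic polynomial
$$Q=g^2-xg+y=(g-a)(g-b)$$
is $O(C\varepsilon s)$ on $P$, and its Hessian has determinant $-g_y^2$. Normalizing $P$ by John's theorem gives $\sup_P|Q|\ge c|g_y|\operatorname{area}(P)$. This proves the claim.

Consequently, at least $cq/C$ triangles contain clear points of each portion.

**Counting.** A triangle *traverses* a window along a corridor if it contains clear points of that corridor in both an earlier and a later window. A window cannot be traversed along both kinds of corridors, since two distinct triangles would then contain crossing segments.

In each window, choose a kind with no traversal, and count the triangles containing clear points of its portions. Each scale contributes at least $cq^2/C$. Each triangle is counted at most four times: for its first and last window along $H_i$ and along $V_i$, for a single index $i$. There are at least $c\log q$ scales. ∎

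### C.2 Proof of Theorem 5 ii)

Let $\varepsilon=1$. Take $q$ horizontal and $q$ vertical strips of width $q^{-3}$, centered at the positions $i/(q+1)$. On each remaining rectangle put a pyramid of height $q^5$.

Divide each strip into $q$ lanes. The crossings cut the strip into $q+1$ stretches. In the middle of each stretch, put a row of $q$ small square pyramids, one per lane, with heights $2,-2,2,\dots$. Let $f=0$ elsewhere. Each lane is $1$-flat, so $N(1)=O(q^2)$.

For $\theta<2$, a $\theta$-flat triangle cannot contain three consecutive apexes of a row. By convexity it contains at most two apexes of each row. It also cannot contain apexes of different strips, because the segment between them passes through a point where $f>q$.

At each crossing, at most one of the two strips has a triangle containing its apexes on both sides. Cut a strip at every crossing where it has no such triangle. This gives at least $q^2$ parts, and no triangle contains apexes from two parts. Each part needs at least $q/2$ triangles. ∎

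### C.3 Proof of Theorem 5 iii)

Let $\varepsilon=q^{-6}$ and $x_i=i/q$ for $1\le i\le q$. Put $t_i(x)=2x_ix-x_i^2$ and $\psi=\max_it_i$. On $[-2,2]^3$ define
$$f(x,y,z)=\max\{\psi(x)-z,\ \psi(y)+z\}.$$
This is a maximum of $2q$ affine functions, so $N(\varepsilon)\le2q$.

Put $g_i=t_i(x)-z$, $h_j=t_j(y)+z$ and $\eta=q^{-2}/10$. Let $p_{ij}$ be the point with $x=x_i$, $y=x_j$ and $g_i-h_j=\eta$. Then $f=g_i$ on a ball of radius $c\eta$ around $p_{ij}$.

Suppose a $C\varepsilon$-flat simplex contains $p_{ij}$. Extrapolation along segments from $p_{ij}$ gives $f-g_i=O(C\varepsilon/\eta)\le\eta$ on the simplex. So it contains no $p_{i'j'}$ with $i'\ne i$.

Also, one of its vertices has $g_i-h_j\le\eta$, and hence $\psi(y)-t_j(y)\le2\eta$. For a given $y$, this holds for at most two indices $j$. Thus the simplex contains at most eight of the $q^2$ points $p_{ij}$. ∎
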